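# Symmetry in Place of Adaptive Variance: Dimension-Free Gradient Estimation in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise is bounded only in the dual norm, stochastic optimization in the $\ell_\infty$ and spectral geometries pays a factor of the dimension. Xie, Wang, Wu and Li remove this factor by assuming bounded adaptive variance. We show that it also disappears under the standard variance, provided that the noise is symmetric. For every well-structured preconditioner set, $n$ samples suffice to estimate the gradient in the dual norm with error $O(\sigma/\sqrt n)$. Here $\sigma$ is only the first moment of the noise, and the constant is universal. This includes the nuclear norm, in which averaging can fail to reduce the noise at all. We also show that an adaptive optimizer with two samples per step attains a dimension-free $O(T^{-1/4})$ nonconvex rate under standard smoothness. On the same problem class, Muon can need exponentially more samples, whatever its momentum and batch schedules. The upper bounds rest on inequalities that extract a preconditioner from the curvature of the nuclear norm.

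## 1 Introduction

Adaptive optimizers such as Adam and Shampoo, and normalized steepest descent (NSD) methods such as Lion and Muon, are naturally analyzed in the $\ell_\infty$ and spectral norms. Gradient noise is then measured in the $\ell_1$ or nuclear norm. In these norms, the average of many independent errors can be as large as a single error.

Xie et al. (2025b) describe the consequences through two noise conditions. The *standard variance* is the second moment of the dual norm of the noise. The *adaptive variance* asks for one preconditioner that controls the noise everywhere, and it can be $d$ times larger in dimension $d$. They prove a dimension-free rate for NSD under adaptive variance, and a dimension-dependent lower bound for sign descent with momentum under standard variance. Later work extends the obstruction to general first-order methods (Hübler et al., 2026; Zhang and Lin, 2026). For $m_1\times m_2$ matrices, the worst-case sample complexity carries a factor $\min\{m_1,m_2\}$.

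The hard instance of Xie et al. has a second feature besides its geometry: it hides the gradient in rare, one-sided spikes. Symmetric spikes defeat averaging just as well, and they also have huge adaptive variance. It is less clear that they can hide anything.

> **Q1.** *Does the standard variance still force a dimension factor when the noise is symmetric?*

It does not. We construct an estimator of the center of a symmetric distribution with error $O(\sigma/\sqrt n)$ in the dual norm of any well-structured preconditioner set. We assume only that the noise $\delta$ has the same law as $-\delta$ and has expected norm at most $\sigma$. Its entries may be arbitrarily dependent, and it need not have a density, a single mode or a finite variance. In the $\ell_1$ norm, coordinatewise medians suffice. The difficulty lies in the nuclear norm, which has no preferred coordinates.

Such an estimator must be nonlinear. NSD combines its samples linearly before normalizing, whereas an adaptive preconditioner combines their squares.

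> **Q2.** *Can both families of optimizers take advantage of symmetric noise?*

In the spectral geometry they behave very differently. A preconditioner built from two samples gives a dimension-free rate, while no momentum or batch schedule gives Muon a dimension-free polynomial rate. This separates the two families under the *same* assumptions, namely standard smoothness and symmetric noise of bounded standard variance.

Our contributions are as follows.

- In Section 3 we give a tuning-free gradient estimator with the optimal error $O(\sigma/\sqrt n)$ (Theorem 3.1). The bound has no dimension factor, not even a logarithmic one. It yields dimension-free guarantees for nonconvex and constrained convex problems (Corollary 3.2).
- In Section 4.1 we analyze a two-sample adaptive optimizer. Under symmetric noise it has the sample complexity previously known under adaptive variance, with the first moment in place of the adaptive standard deviation. The bound degrades continuously with the asymmetry of the noise (Theorem 4.1).
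- In Section 4.2 we construct a convex quadratic on which this optimizer halves the gradient norm with $O(\log^3 n)$ samples, while Muon makes no progress with $n$ samples (Theorem 4.3).

### 1.1 Notations

For real or complex matrices, $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$ and $|A|=(A^*A)^{1/2}$. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$, and $A^+$ is the pseudoinverse. We obtain $\operatorname{polar}(A)$ by replacing each nonzero singular value of $A$ with $1$. Thus $\langle\operatorname{polar}(A),A\rangle=\|A\|_{\rm nuc}$. The real positive semidefinite cone is $\mathcal S_+^d$, and $\Delta_0=f(x_0)-\inf f$. Logarithms are natural.

## 2 From the Median of Three to General Geometries

### 2.1 In the $\ell_1$ norm, averages fail and medians succeed

Let $\delta=\pm\sigma e_I$, with a uniform sign and a uniform coordinate $I\in[d]$. Its standard variance is $\sigma^2$, and its diagonal adaptive variance is $d\sigma^2$. If $d\ge n^2$, then with probability at least $1/2$, $n$ samples occupy distinct coordinates. Every weighted average of them then has $\ell_1$ error at least $\sigma$.

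Now take any symmetric $\delta$ with $\mathbb E\|\delta\|_1\le\sigma$, and put $s_j=\mathbb E|\delta_j|$. For real numbers,
$$\operatorname{med}(a,b,c)^2\le|ab|+|bc|+|ca|.$$
So the median of three independent copies of $\delta_j$ has mean zero and variance at most $3s_j^2$. Averaging $n/3$ such medians gives expected $\ell_1$ error at most $\sum_j3s_j/\sqrt n\le3\sigma/\sqrt n$.

This calculation uses the fact that the $\ell_1$ norm is a sum over fixed coordinates. The singular directions of a random matrix change from sample to sample, so it does not extend to the nuclear norm.

### 2.2 Well-structured preconditioner sets and the noise model

**Definition 2.1** (Xie et al., 2025a). A set $\mathcal H$ is a *well-structured preconditioner set* if $\mathcal H=\mathcal S_+^d\cap\mathcal K$ for a matrix algebra $\mathcal K$ containing the identity. It induces the norm
$$\|x\|_{\mathcal H}=\sup\big\{\sqrt{x^\top Hx}:\ H\in\mathcal H,\ \operatorname{Tr}H\le1\big\},$$
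whose dual is denoted by $\|\cdot\|_{\mathcal H,*}$.

Replacing $\mathcal K$ by $\mathcal K\cap\mathcal K^\top$ leaves $\mathcal H$ unchanged, so we assume that $\mathcal K$ is closed under transposition. Let $\Pi$ be the orthogonal projection onto $\mathcal K$. The preconditioner associated with $M\succeq0$ is $P_{\mathcal H}(M)=\Pi(M)^{1/2}$.

Diagonal preconditioners give the $\ell_\infty$ norm. One-sided Shampoo (Xie et al., 2025a; An et al., 2025) gives a multiple of the spectral norm. Direct sums give the maximum of such norms over layers. All our bounds are invariant under rescaling the norm, so we omit these multiples.

Throughout, $f$ has *standard smoothness* at most $L$:
$$\|\nabla f(x)-\nabla f(y)\|_{\mathcal H,*}\le L\|x-y\|_{\mathcal H}.$$

**Assumption 2.2.** A query at $x$ returns $\nabla f(x)+\delta$. The noise $\delta$ is drawn afresh from a law that may depend on $x$, and $\mathbb E\|\delta\|_{\mathcal H,*}\le\sigma$.

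**Definition 2.3.** The *asymmetry* $\kappa$ is the supremum over $x$ of the Wasserstein-1 distance, in the norm $\|\cdot\|_{\mathcal H,*}$, between the laws of $\delta$ and $-\delta$. The noise is *symmetric* if $\kappa=0$.

We always have $\kappa\le2\sigma$. For comparison, the standard and adaptive variances of centered noise are
$$\sigma_{\rm std}^2=\sup_x\mathbb E\|\delta\|_{\mathcal H,*}^2,\qquad \sigma_{\mathcal H}^2=\inf_{H\in\mathcal H,\ H\succ0,\ \operatorname{Tr}H\le1}\ \sup_x\mathbb E[\delta^\top H^{-1}\delta].$$
The smallest valid $\sigma$ satisfies $\sigma\le\sigma_{\rm std}\le\sigma_{\mathcal H}\le\sqrt d\,\sigma_{\rm std}$, by Jensen's inequality and Proposition 4.2 of Xie et al. (2025b). The example in Section 2.1 attains the last inequality with symmetric noise.

## 3 Unified Gradient Estimation under Symmetric Noise

Each norm $\|\cdot\|_{\mathcal H,*}$ embeds isometrically into a nuclear norm, and the embedding has a contractive left inverse (Lemma A.1). It therefore suffices to treat independent real matrices $X=\mu+\delta$ with symmetric noise. We pad them with zeros to make them square.

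### 3.1 An estimator with random preconditioners

From two samples $X,X'$, form
$$Z=\frac{X+iX'}{1+i}=\mu+\zeta.$$
Since $i(\delta+i\delta')=-\delta'+i\delta$, the law of $\zeta$ is invariant under multiplication by $i$. We can therefore change the coefficient of $\mu$ in a combination of samples without changing the law of the noise.

Fix $k=256$. For even $j\in\{0,2,\dots,k\}$, a *$j$-probe* is generated as follows. Draw $\omega_1,\dots,\omega_j$ independently and uniformly from $\{\pm1,\pm i\}$, and let $\omega_{j+1},\dots,\omega_k$ alternate between $1$ and $-1$. Using $2k$ fresh samples, return
$$z=\sum_{l=1}^k\omega_l,\qquad Q=\sum_{l=1}^k\omega_lZ_l.$$
Then
$$Q=z\mu+\xi,\tag{1}$$
where $\xi$ is independent of $z$ and has the law of $\zeta_1+\dots+\zeta_k$, whatever the value of $j$. The coefficient $z$ is distributed as $S_j$, the simple random walk on $\mathbb Z+i\mathbb Z$ after $j$ steps.

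To a complex matrix $Y$ we attach the linear operator
$$\mathcal D_YW=|Y^*|\,W+W\,|Y|.$$
It is self-adjoint and satisfies
$$0\le\langle W,\mathcal D_YW\rangle\le2\|W\|_{\rm op}^2\|Y\|_{\rm nuc}.\tag{2}$$

Each stage of the estimator draws one such operator and uses it to precondition a stochastic subgradient method.

> **Algorithm 1: Estimation of a center of symmetry**
>
> **Input:** number of stages $q$. Let $\theta^{(0)}$ be one sample.
>
> For $s=0,\dots,q-1$:
> 1. Draw $j$ uniformly from $\{0,2,\dots,k-2\}$ and a $j$-probe $(z,Q)$. Set $Y=Q-z\theta^{(s)}$.
> 2. Set $N=2^{s+7}$ and $\theta_1=\theta^{(s)}$. For $l=1,\dots,N$, draw a $k$-probe $(z_l,Q_l)$ and set
> $$\theta_{l+1}=\theta_l+\frac1{16N}\,\mathcal D_Y\big(\bar z_l\operatorname{polar}(Q_l-z_l\theta_l)\big).$$
> 3. Set $\theta^{(s+1)}=\frac1N\sum_{l=1}^N\theta_l$.
>
> **Return** the entrywise real part of $\theta^{(q)}$.

### 3.2 Estimation error and convergence rates

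**Theorem 3.1.** *Let $\mathcal H$ be any well-structured preconditioner set and let $n\ge1$. There is a randomized estimator $\hat\mu$, based on $n$ independent copies of $\mu+\delta$, such that for every $\mu$ and every symmetric $\delta$,*
$$\mathbb E\|\hat\mu-\mu\|_{\mathcal H,*}\le\frac{C_0}{\sqrt n}\;\mathbb E\|\delta\|_{\mathcal H,*},\qquad C_0=2^{16}.$$
*In particular, this holds in the nuclear norm for matrices of every size. The estimator needs no information about the noise law.*

The proof is in Appendix C, and we have not optimized $C_0$. The rate is optimal, as Gaussian noise on a line shows. The estimator can be inserted into any method that tolerates gradient errors in the dual norm.

**Corollary 3.2.** *Suppose that Assumption 2.2 holds with symmetric noise. At each iterate, estimate the gradient from $n$ samples using Theorem 3.1.*

*(a) NSD without momentum, with step size $\sqrt{2\Delta_0/(LT)}$, satisfies*
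$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_{\mathcal H,*}\le\sqrt{\frac{2\Delta_0L}{T}}+\frac{2C_0\sigma}{\sqrt n}.$$

*(b) Let $f$ be convex, and let $\mathcal X$ be a compact convex set of $\|\cdot\|_{\mathcal H}$-diameter $D$. The Frank–Wolfe method with step sizes $2/(t+2)$ satisfies, for $T\ge1$,*
$$\mathbb Ef(x_T)-\min_{\mathcal X}f\le\frac{2LD^2}{T+2}+\frac{C_0\sigma D}{\sqrt n}.$$

Part (a) reaches accuracy $\epsilon$ with $O(\Delta_0L/\epsilon^2)$ updates and $O(\Delta_0L/\epsilon^2+\Delta_0L\sigma^2/\epsilon^4)$ samples. On a spectral-norm ball, the update in (b) is an orthogonalized step with weight decay (Pethick et al., 2025).

**Remark 3.3.** Neither the symmetry nor the restriction on the norm can be dropped from Theorem 3.1.

- *Symmetry.* Draw $v$ uniformly from $\{\pm1\}^d$ and observe $v_Ie_I$ for uniform $I$. The mean is $v/d$, and the noise has $\ell_1$ norm at most $2$. After $n\le d/2$ samples, at least half the signs are unseen, so every estimator has expected $\ell_1$ error at least $1/2$. Hübler et al. (2026) use hidden signs in a similar way.
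- *The norm.* Measure the error in $\ell_\infty$, take $d=2^n$, and let all entries of $\mu$ and $\delta$ be independent uniform signs. With probability at least $1-1/e$, some coordinate vanishes in all $n$ observations. That coordinate of $\mu$ is then still uniform, so every estimator has expected error at least $1-1/e$.

### 3.3 Technical contribution: a preconditioner from the curvature of the nuclear norm

The initial error is bounded only in the nuclear norm, and entropic mirror descent over a nuclear-norm ball costs a logarithm of the dimension. To avoid this cost, we need an observable Euclidean norm in which the *unknown* error is small. It comes from the discrete Laplacian
$$\mathcal L(Y,E)=\frac14\sum_{\omega\in\{\pm1,\pm i\}}\|Y+\omega E\|_{\rm nuc}-\|Y\|_{\rm nuc}.$$

**Lemma 3.4.** *For all complex square matrices $Y,E$ of the same size,*
$$\mathcal L(Y,E)\ge\max_{\|W\|_{\rm op}\le1}\Big\{\tfrac12\langle W,E\rangle-\tfrac14\langle W,\mathcal D_YW\rangle\Big\}\ge0.\tag{3}$$
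*Consequently:*

*(a) For every $t\in[0,1]$, we have $\mathcal L(Y,E)\ge\frac t2\|E\|_{\rm nuc}-\frac{t^2}2\|Y\|_{\rm nuc}$.*

*(b) There is a decomposition $E=\mathcal D_YW+B$ with $\langle W,\mathcal D_YW\rangle+2\|B\|_{\rm nuc}\le4\mathcal L(Y,E)$.*

Part (a) is a four-point form of Haagerup's theorem on the complex uniform convexity of the trace class (see Davis et al., 1984). Part (b) is the refinement that drives Algorithm 1. Up to a small remainder, $E$ is short in the geometry defined by $\mathcal D_Y$, and this geometry can be computed without knowing $E$.

The random walk makes the remainder small enough. The excess loss of the current estimate is a sum of $k$ expected Laplacians, one for each step of the walk. A random even step accounts for at most a $2/k$ fraction of this sum, while the loss is only $\sqrt k$-Lipschitz. Discarding $B$ therefore costs an $O(1/\sqrt k)$ fraction of the excess loss. For a large constant $k$, each stage is a contraction.

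## 4 Benefit of Adaptive Preconditioning

### 4.1 Two samples per step give a dimension-free rate

To find a stationary point, we only need each step to correlate with the gradient. A much simpler algorithm achieves this.

> **Algorithm 2: Two-sample adaptive optimizer**
>
> For $t=0,\dots,T-1$, draw two stochastic gradients $g_t,g_t'$ at $x_t$ and set
> $$V_t=P_{\mathcal H}\Big(\frac{g_tg_t^\top+g_t'g_t'^\top}2\Big),\qquad x_{t+1}=x_t-\eta\,V_t^+\,\frac{g_t+g_t'}2.$$

With one sample in place of two, this is NSD. For diagonal $\mathcal H$ it divides a mean by a root mean square, as Adam does. For matrices it is a one-sided Shampoo step.

**Theorem 4.1.** *Let $\mathcal H$ be well-structured, and let Assumption 2.2 hold with asymmetry $\kappa$. With $\eta=\sqrt{2\Delta_0/(LT)}$, Algorithm 2 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_{\mathcal H,*}\le3\sqrt{\frac{\Delta_0L}T}+4\Big(\frac{\Delta_0L\sigma^2}T\Big)^{1/4}+5\sqrt{\sigma\kappa}.$$

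Neither adaptive smoothness nor adaptive variance appears, and the step size does not depend on the noise. For $\kappa=0$, the leading term is that of Xie et al. (2025b, Theorem 4.6) with $\sigma_{\mathcal H}$ replaced by $\sigma$. This can save a factor $d$ in samples, and it applies even when $\sigma_{\mathcal H}=\infty$.

The theorem also covers centered asymmetric noise of bounded adaptive variance. If each of the two gradients is an average of $n$ samples, we may take $\sigma=\sigma_{\mathcal H}/\sqrt n$ and $\kappa\le2\sigma$. The bound becomes $O(\sqrt{\Delta_0L/T}+\sigma_{\mathcal H}/\sqrt n)$, which recovers the known sample complexity.

The proof, in Appendix D, uses a real counterpart of Lemma 3.4(a).

**Lemma 4.2.** *Let $\Phi(a,b)=\operatorname{Tr}P_{\mathcal H}(aa^\top+bb^\top)$. For all $a,b,h\in\mathbb R^d$,*
$$\frac14\sum_\pm\big[\Phi(a\pm h,b)+\Phi(a,b\pm h)\big]\ge\sqrt{\Phi(a,b)^2+\tfrac14\|h\|_{\mathcal H,*}^2}.$$

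### 4.2 Momentum and minibatching do not suffice for NSD

A *linearly averaged NSD method* with budget $n$ starts at $X_0=0$, takes at most $n$ steps, and draws at most $n$ stochastic gradients $G_1,G_2,\dots$ at its iterates. Its updates have the form
$$X_{t+1}=(1-\lambda_t)X_t-\eta_t\operatorname{polar}\Big(\sum_sw_{t,s}G_s\Big),$$
where the sum runs over the gradients drawn so far. The batch sizes and the real weights $w_{t,s}$ are fixed in advance. The scalars $\eta_t,\lambda_t$ may depend on the whole history. This class contains Muon with any prescribed schedules of momentum, Nesterov weighting, batch size and weight decay.

**Theorem 4.3.** *Let $n\ge8$, $L,\sigma>0$ and $0<\epsilon\le\sigma/(20\log^{3/2}n)$. There are $m\le2n^8$, a convex quadratic $f$ on $\mathbb R^{m\times m}$, and an additive symmetric noise $\delta$ such that:*

*(a) $f$ is $L$-smooth in the spectral norm, $\Delta_0=\epsilon^2/(2L)$, and $\mathbb E\|\delta\|_{\rm nuc}^2\le\sigma^2$;*

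*(b) every linearly averaged NSD method with budget $n$ has, with probability at least $1-2/n$,*
$$\|\nabla f(X_t)\|_{\rm nuc}=\epsilon\quad\text{for all }t.$$

Take the largest allowed $\epsilon$. Then these methods make no progress with $n=\exp\big((\sigma/(20\epsilon))^{2/3}\big)$ samples. By Theorem 4.1, Algorithm 2 reaches expected gradient norm $\epsilon/2$ on the same instance with $O(\sigma^2/\epsilon^2)$ samples. The proof is in Appendix E.

## 5 Related Work

**Noise conditions for NSD.** Dimension-free rates are known under adaptive variance (Xie et al., 2025b; Kovalev and Borodich, 2025) and under structured heavy-tailed noise conditions (Yu et al., 2026). Hübler et al. (2026) and Zhang and Lin (2026) assume only a moment bound in the nuclear norm, and show that Muon's resulting dimension dependence is optimal. Our results show that on symmetric noise this dependence can be removed, and Muon ceases to be optimal.

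**Symmetric noise.** Symmetry has long been used to analyze nonlinear updates. Bernstein et al. (2018) and Kornilov et al. (2025) study sign methods under coordinatewise symmetric and unimodal noise. Armacki et al. (2023) treat general nonlinearities in the Euclidean setting. Puchkin et al. (2024) lighten tails with coordinatewise medians, which is the idea behind Section 2.1. The update in Algorithm 2 has the same algebraic form as the augmented polar step of Jiang et al. (2026), who introduced that step for online learning.

**Estimation in general norms.** The mean estimation bound of Lugosi and Mendelson (2019) contains the expected error of the sample mean. The location bounds of Depersin and Lecué (2021) depend on a covariance or scatter matrix. Minsker (2015) boosts the confidence of a given estimator in a Banach space, and Novikov et al. (2023) treat classes of symmetric distributions in the Euclidean norm. We know of no earlier dimension-free $n^{-1/2}$ bound in the nuclear norm in terms of a moment of that norm alone. Our stages of doubling length follow the usual restart scheme for objectives with quadratic growth (Hazan and Kale, 2014).

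## 6 Conclusion

In every well-structured geometry, symmetric noise can be reduced at the Euclidean rate, even where averaging fails. The dimension factor under standard variance is therefore unavoidable only for asymmetric noise. A two-sample adaptive preconditioner exploits symmetry, while Muon with linear averaging cannot. We have not determined the optimal dependence on $\kappa$ in Theorem 4.1, or whether the $O(\epsilon^{-3})$ convex sample complexity in Corollary 3.2 can be improved.

## A Auxiliary Results

Since $\mathcal K$ is closed under products and transposition, $\Pi$ commutes with transposition and $\Pi(AMB)=A\,\Pi(M)B$ for $A,B\in\mathcal K$. Any function of a symmetric element of $\mathcal K$ is a polynomial in that element, so it also lies in $\mathcal K$. If $M\succeq0$, then $\langle\Pi(M),\Gamma\rangle=\langle M,\Gamma\rangle\ge0$ for every spectral projection $\Gamma$ of $\Pi(M)$. Hence $\Pi(M)\succeq0$.

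We write $[A;B]$ for the matrix obtained by stacking $A$ above $B$.

**Lemma A.1.** *Let $p=\dim\mathcal K$. There are linear maps $\mathsf R,\mathsf J:\mathbb R^d\to\mathbb R^{d\times p}$ such that:*

*(a) $\langle\mathsf Ru,\mathsf Jg\rangle=\langle u,g\rangle$;*

*(b) if $V=P_{\mathcal H}(aa^\top+bb^\top)$, then $\|[\mathsf Ra;\mathsf Rb]\|_{\rm op}=\|V\|_{\rm op}$ and $\|[\mathsf Ja;\mathsf Jb]\|_{\rm nuc}=\operatorname{Tr}V$;*

*(c) $\|\mathsf Ru\|_{\rm op}=\|u\|_{\mathcal H}$ and $\|\mathsf Jg\|_{\rm nuc}=\|g\|_{\mathcal H,*}$.*

*In particular, $\mathsf R^*\mathsf J$ is the identity and $\|\mathsf R^*\Theta\|_{\mathcal H,*}\le\|\Theta\|_{\rm nuc}$ for every $\Theta\in\mathbb R^{d\times p}$.*

*Proof.* Let $A_1,\dots,A_p$ be an orthonormal basis of $\mathcal K$, and set $C=\sum_jA_j^\top A_j\in\mathcal K$. This matrix is positive definite because $I\in\mathcal K$. It commutes with every $B\in\mathcal K$, since
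$$CB=\sum_{j,l}\langle A_l,A_jB\rangle A_j^\top A_l=\sum_l(A_lB^\top)^\top A_l=BC.$$
Define $\mathsf Ru=[A_1u,\dots,A_pu]$ and $\mathsf Jg=\mathsf R(C^{-1}g)$. Then (a) is immediate.

The Gram matrix of the columns of $[\mathsf Ra;\mathsf Rb]$ has entries
$$\langle A_j,A_l(aa^\top+bb^\top)\rangle=\langle A_j,A_lV^2\rangle.$$
It represents right multiplication by $V^2$ on $\mathcal K$, so its square root represents right multiplication by $V$. This operator has trace $\operatorname{Tr}(CV)$. Its norm is $\|V\|_{\rm op}$, attained at the top spectral projection of $V$. Replacing $a,b$ by $C^{-1}a,C^{-1}b$ replaces $V$ by $C^{-1}V$. This proves (b).

Next,
$$\|u\|_{\mathcal H}^2=\sup_{H\in\mathcal H,\ \operatorname{Tr}H\le1}\langle H,\Pi(uu^\top)\rangle=\|\Pi(uu^\top)\|_{\rm op}=\|\mathsf Ru\|_{\rm op}^2.$$
With (a), this gives $\|g\|_{\mathcal H,*}\le\|\mathsf Jg\|_{\rm nuc}$. For the reverse inequality, let $V=P_{\mathcal H}(gg^\top)$ and $u=V^+g$. Then $\Pi(uu^\top)=V^+V^2V^+\preceq I$ and $\langle u,g\rangle=\langle V^+,V^2\rangle=\operatorname{Tr}V$. This proves (c). The final assertions follow from (a), (c) and duality. ∎

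**Lemma A.2.** *Let $P\succeq0$ and $F$ be complex square matrices, and let $K^*=-K$ with $\|K\|_{\rm op}\le1$. Then*
$$\tfrac12\big(\|P+F\|_{\rm nuc}+\|P-F\|_{\rm nuc}\big)\ge\operatorname{Tr}\big(P(I-K^*K)^{1/2}\big)+\langle K,F\rangle.$$

*Proof.* The square root commutes with $K$, so $U_\pm=(I-K^*K)^{1/2}\pm K$ are unitary. Average the two inequalities $\|P\pm F\|_{\rm nuc}\ge\langle U_\pm,P\pm F\rangle$. ∎

## B Proof for the Matrix Inequalities

*Proof of Lemma 3.4.* Write $Y=UP$ with $U$ unitary and $P=|Y|$, so that $|Y^*|=UPU^*$. Multiplying $Y,E,W$ on the left by $U^*$ preserves all terms of (3). We may thus assume that $Y=P$.

Given $\|W\|_{\rm op}\le1$, define the skew-Hermitian contractions
$$K_1=\frac{W-W^*}2,\qquad K_2=\frac{i(W+W^*)}2.$$
They satisfy
$$\langle K_1,E\rangle+\langle K_2,iE\rangle=\langle W,E\rangle,\qquad K_1^*K_1+K_2^*K_2=\tfrac12(WW^*+W^*W).$$
Apply Lemma A.2 with $(K,F)=(K_1,E)$ and with $(K,F)=(K_2,iE)$. Use $(I-K^*K)^{1/2}\succeq I-K^*K$ and average the results. This gives
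$$\mathcal L(P,E)\ge\tfrac12\langle W,E\rangle-\tfrac14\operatorname{Tr}\big(P(WW^*+W^*W)\big),$$
which is (3). Taking $W=0$ shows nonnegativity.

For (a), take $W=t\operatorname{polar}(E)$ and use (2).

For (b), let $W$ attain the maximum in (3), and put $B=E-\mathcal D_YW$. The gradient of the objective at $W$ is $B/2$. First-order optimality over the spectral-norm ball gives $\langle W,B\rangle=\|B\|_{\rm nuc}$. The maximum therefore equals $\frac12\|B\|_{\rm nuc}+\frac14\langle W,\mathcal D_YW\rangle$. ∎

*Proof of Lemma 4.2.* Pad $[\mathsf Ja;\mathsf Jb]$, $[\mathsf Jh;0]$ and $[0;\mathsf Jh]$ with zeros to square matrices $Y,E_1,E_2$ of the same size. Write $Y=PU$ with $P\succeq0$ and $U$ orthogonal, and set $F_j=E_jU^\top$. By Lemma A.1, $\operatorname{Tr}P=\Phi(a,b)$, and the left side of the claim is
$$\frac14\sum_{j=1}^2\sum_\pm\|P\pm F_j\|_{\rm nuc}.$$

Let $\Gamma_1$ and $\Gamma_2$ project onto the first and second groups of $d$ coordinates. Then $F_j=\Gamma_jF_j$. The two matrices $F_j$ have the same block $G$ of $d$ rows in their respective positions, and $\|G\|_{\rm nuc}=\|h\|_{\mathcal H,*}$.

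Set $W_j=\operatorname{polar}(F_j(I-\Gamma_j))$, so that $W_j=\Gamma_jW_j(I-\Gamma_j)$. For $t\in[0,1]$, let $K_j=t(W_j-W_j^\top)$. The off-diagonal block form of $K_j$ gives
$$\|K_j\|_{\rm op}\le t,\qquad\langle K_j,F_j\rangle=t\|G(I-\Gamma_j)\|_{\rm nuc}.$$
Since $(I-\Gamma_2)\Gamma_1=\Gamma_1$,
$$\sum_{j=1}^2\|G(I-\Gamma_j)\|_{\rm nuc}\ge\|G(I-\Gamma_1)\|_{\rm nuc}+\|G\Gamma_1\|_{\rm nuc}\ge\|G\|_{\rm nuc}.$$
By Lemma A.2, the left side of the claim is at least $\sqrt{1-t^2}\,\Phi(a,b)+\frac t2\|h\|_{\mathcal H,*}$. Maximizing over $t$ finishes the proof. ∎

## C Proof for the Estimator

In Sections C.1 and C.2 we work with square matrices, write $\|\cdot\|$ for the nuclear norm, and set $\sigma=\mathbb E\|\delta\|$, which we may assume is finite.

### C.1 One stage is a contraction

Let $\xi$ be as in (1), independent of the random walk $(S_j)$. Then
$$\mathbb E\|\xi\|\le\tau:=256\sqrt2\,\sigma.$$
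For a complex matrix $\theta$, write $E=\mu-\theta$ and define the convex function
$$F(\theta)=\mathbb E\|\xi+S_kE\|-\mathbb E\|\xi\|.$$
Since $\mathbb E|S_k|^2=k=256$,
$$F(\theta)\le16\|\mu-\theta\|.\tag{4}$$
Each increment of the walk is uniform on $\{\pm1,\pm i\}$. Telescoping over the increments gives
$$F(\theta)=\sum_{j=0}^{k-1}\mathbb E\,\mathcal L(\xi+S_jE,\,E).\tag{5}$$
All summands are nonnegative. Hence $F\ge0$, and the partial sums give
$$\mathbb E\|\xi+S_jE\|\le\tau+F(\theta)\qquad(0\le j\le k).\tag{6}$$

**Lemma C.1.** *A stage of Algorithm 1 with length $N$ and fixed input $\theta$ returns $\theta^+$ with*
$$\mathbb EF(\theta^+)\le\frac14F(\theta)+\frac{16}N\big(\tau+F(\theta)\big).$$

*Proof.* By (1), $Y$ has the law of $\xi+S_jE$, where $j$ is uniform on $128$ of the indices in (5). Therefore
$$\mathbb E\,\mathcal L(Y,E)\le\frac{F(\theta)}{128},\qquad\mathbb E\|Y\|\le\tau+F(\theta).\tag{7}$$

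Now condition on $Y$. Write $\mathcal D=\mathcal D_Y$ and $\|A\|_{\mathcal D}^2=\langle A,\mathcal DA\rangle$. Take the decomposition $E=\mathcal DW+B$ from Lemma 3.4(b), and define the comparison point
$$\theta^\circ=\theta+\mathcal DW=\mu-B.$$
By (4), $F(\theta^\circ)\le16\|B\|$.

Let $\gamma=1/(16N)$ and $G_l=\bar z_l\operatorname{polar}(Q_l-z_l\theta_l)$. The iterates are $\theta_l=\theta+\mathcal Dw_l$, where $w_1=0$ and $w_{l+1}=w_l+\gamma G_l$. The matrix $-G_l$ is a subgradient of $\theta'\mapsto\|Q_l-z_l\theta'\|$ at $\theta_l$. Hence
$$\begin{aligned}\|Q_l-z_l\theta_l\|-\|Q_l-z_l\theta^\circ\|&\le\langle G_l,\mathcal D(W-w_l)\rangle\\&=\frac{\|W-w_l\|_{\mathcal D}^2-\|W-w_{l+1}\|_{\mathcal D}^2}{2\gamma}+\frac\gamma2\|G_l\|_{\mathcal D}^2.\end{aligned}$$
Given the past, the left side has expectation $F(\theta_l)-F(\theta^\circ)$, by (1). By (2), $\|G_l\|_{\mathcal D}^2$ has conditional expectation at most $2k\|Y\|$. Averaging over $l$ and using the convexity of $F$, we obtain
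$$\begin{aligned}\mathbb E[F(\theta^+)\mid Y]&\le16\|B\|+\frac{\|W\|_{\mathcal D}^2}{2\gamma N}+\gamma k\|Y\|\\&=8\big(2\|B\|+\|W\|_{\mathcal D}^2\big)+\frac{16}N\|Y\|\\&\le32\,\mathcal L(Y,E)+\frac{16}N\|Y\|.\end{aligned}$$
Take the expectation over $Y$ and apply (7). ∎

### C.2 Proof of Theorem 3.1

Let $F_s=\mathbb EF(\theta^{(s)})$. By (4), $F_0\le16\sigma\le\tau$. Lemma C.1 with $N=2^{s+7}$ gives
$$F_{s+1}\le\tfrac38F_s+2^{-s-3}\tau.$$
By induction, $F_s\le2^{-s}\tau$.

To pass from the loss to the distance, apply Lemma 3.4(a) to each term of (5) and use (6). For every $\theta$ and every $t\in(0,1]$, this yields
$$\|\mu-\theta\|\le\frac{F(\theta)}{128\,t}+t\big(\tau+F(\theta)\big).$$
With $\theta=\theta^{(q)}$ and $t=2^{-q/2}/16$, we get
$$\mathbb E\|\mu-\theta^{(q)}\|\le\frac\tau4\,2^{-q/2}=64\sqrt2\,\sigma\,2^{-q/2}.$$
Taking real parts and deleting the padding do not increase the error.

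The number of samples used is
$$1+512\sum_{s<q}(1+2^{s+7})\le2^{17+q}.$$
If $n\ge2^{17}$, choose $q$ with $2^{17+q}\le n<2^{18+q}$. Then $2^{-q/2}<512/\sqrt n$, so the error is at most $2^{16}\sigma/\sqrt n$. If $n<2^{17}$, a single sample already meets this bound.

For a general $\mathcal H$, apply the matrix estimator to the samples $\mathsf J(\mu+\delta)$, and apply $\mathsf R^*$ to its output. Lemma A.1 gives the same bound. ∎

### C.3 Proof of Corollary 3.2

Let $\hat g_t$ be the estimate at $x_t$, and let $e_t=\|\hat g_t-\nabla f(x_t)\|_{\mathcal H,*}$. By Theorem 3.1, $\mathbb Ee_t\le\bar e:=C_0\sigma/\sqrt n$.

(a) The NSD direction $u_t$ maximizes $\langle\hat g_t,u\rangle$ over $\|u\|_{\mathcal H}\le1$. Thus $\langle\nabla f(x_t),u_t\rangle\ge\|\nabla f(x_t)\|_{\mathcal H,*}-2e_t$, and smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|_{\mathcal H,*}+2\eta e_t+\tfrac12L\eta^2.$$
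Sum over $t$, take expectations and substitute $\eta$.

(b) The update is $x_{t+1}=x_t+\alpha_t(v_t-x_t)$, where $\alpha_t=2/(t+2)$ and $v_t$ minimizes $\langle\hat g_t,v\rangle$ over $\mathcal X$. For a minimizer $x^\star$ of $f$ on $\mathcal X$, convexity gives
$$\langle\nabla f(x_t),v_t-x_t\rangle\le f(x^\star)-f(x_t)+De_t.$$
By smoothness, $r_t=\mathbb Ef(x_t)-f(x^\star)-D\bar e$ satisfies $r_{t+1}\le(1-\alpha_t)r_t+\alpha_t^2LD^2/2$. Since $\alpha_0=1$, induction gives $r_T\le2LD^2/(T+2)$. ∎

## D Proof for the Two-Sample Optimizer

*Proof of Theorem 4.1.* Fix an iterate $x$, and write the two gradients as $h+\delta$ and $h+\delta'$ with $h=\nabla f(x)$. Put $a=(\delta+\delta')/2$ and $b=(\delta-\delta')/2$. The preconditioner and the update direction are
$$V=P_{\mathcal H}\big((a+h)(a+h)^\top+bb^\top\big),\qquad u=V^+(a+h).$$

Let $v=V^+b$. Then $\Pi(uu^\top+vv^\top)=V^+V^2V^+\preceq I$. By Lemma A.1,
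$$\|u\|_{\mathcal H}\le1,\qquad\langle u,a\rangle+\langle v,b\rangle\le\Phi(a,b).$$
Also, $\langle u,a+h\rangle+\langle v,b\rangle=\langle V^+,V^2\rangle=\Phi(a+h,b)$. Subtracting, we find
$$\langle u,h\rangle\ge\Phi(a+h,b)-\Phi(a,b).\tag{8}$$

By Lemma A.1, $\Phi$ is a norm on pairs, and $\Phi(g,0)=\|g\|_{\mathcal H,*}$. It is invariant under swapping its arguments and under changing their signs. The four sign changes of $(\delta,\delta')$ therefore turn $\Phi(a+h,b)$ into the four terms in Lemma 4.2. Moreover,
$$\Phi(a+h,b)=\Phi(h+\delta,h+\delta')/\sqrt2$$
is $2^{-1/2}$-Lipschitz in each of $\delta$ and $\delta'$. Flipping one sign thus changes its expectation by at most $\kappa/\sqrt2$. The four patterns flip one sign on average, so (8) and Lemma 4.2 give
$$\mathbb E\langle u,h\rangle\ge\mathbb E\Big[\sqrt{\Phi(a,b)^2+\tfrac14\|h\|_{\mathcal H,*}^2}-\Phi(a,b)\Big]-\frac\kappa{\sqrt2}.$$
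The bracket is convex and nonincreasing in $\Phi(a,b)$, and $\mathbb E\Phi(a,b)=\mathbb E\Phi(\delta,\delta')/\sqrt2\le\sqrt2\sigma$. By Jensen's inequality,
$$\mathbb E\langle u,h\rangle\ge\psi(\|h\|_{\mathcal H,*})-\frac\kappa{\sqrt2},\qquad\psi(r)=\sqrt{2\sigma^2+r^2/4}-\sqrt2\,\sigma.$$

Smoothness gives $f(x-\eta u)\le f(x)-\eta\langle u,h\rangle+L\eta^2/2$. Let $\bar G$ denote the left side of the theorem. Summing over the iterates and using the convexity of $\psi$, we obtain
$$\psi(\bar G)\le\frac{\Delta_0}{\eta T}+\frac{L\eta}2+\frac\kappa{\sqrt2}=\sqrt{\frac{2\Delta_0L}T}+\frac\kappa{\sqrt2}=:\rho.$$
Hence $\bar G^2\le4\rho^2+8\sqrt2\,\sigma\rho$, and
$$\bar G\le2\sqrt{\frac{2\Delta_0L}T}+4\Big(\frac{\Delta_0L\sigma^2}T\Big)^{1/4}+\sqrt2\,\kappa+\sqrt{8\sigma\kappa}.$$
Since $\kappa\le2\sigma$, the last two terms sum to at most $5\sqrt{\sigma\kappa}$. ∎

## E Proof for Normalized Steepest Descent

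*Proof of Theorem 4.3.* We build noise for which a weighted sum of samples is unlikely to have any small singular value. Adding a small multiple of the identity then leaves its polar factor unchanged.

**Construction of the loss.** Let $M=\lceil10\log n\rceil$. For $j\in[M]$, take the standard anticommuting matrices
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(M-j)}.$$
For $v\in\mathbb R^M$, the matrix $\gamma(v)=\sum_jv_j\gamma_j$ is symmetric and traceless, and $\gamma(v)^2=\|v\|_2^2I$.

Set $m=n2^M\le2n^8$ and
$$f(X)=\frac L2\Big(\frac{\operatorname{Tr}X}m-\frac\epsilon L\Big)^2.$$
Since $|\operatorname{Tr}X|\le m\|X\|_{\rm op}$, this function is $L$-smooth in the spectral norm. It has $\Delta_0=\epsilon^2/(2L)$. At every traceless point its gradient is $-\epsilon I/m$, whose nuclear norm is $\epsilon$.

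**Construction of the noise.** Let $c=\sigma/(2\log n)$ and
$$\delta=\frac cm\bigoplus_{b=1}^nr_b\,\gamma(u_b),\qquad r_b=\min\{1/|\nu_b|,\,n\},$$
where $u_b\sim\mathcal N(0,I_M/M)$ and $\nu_b\sim\mathcal N(0,1)$ are all independent. This law is symmetric, and $\|\delta\|_{\rm nuc}=\frac cn\sum_br_b\|u_b\|_2$.

From $\Pr(r_b>r)\le1/r$ we get $\mathbb Er_b\le1+\log n$ and $\mathbb Er_b^2\le2n$. Hence, for $n\ge8$,
$$\mathbb E\|\delta\|_{\rm nuc}^2\le c^2\big((1+\log n)^2+2\big)\le\sigma^2.$$
This proves (a).

**Weighted sums of the noise stay large.** Fix a step $t$ and a block $b$. If all weights $w_{t,s}$ vanish, the step only rescales $X_t$. Otherwise, normalize them so that $\sum_s|w_s|=1$, which does not change the polar factor. Write $r_s,u_s,\nu_s$ for the variables of sample $s$ in block $b$, and set
$$v_{t,b}=\sum_sw_sr_su_s,\qquad R^2=\sum_sw_s^2r_s^2.$$
Given the $r_s$, the variable $\|v_{t,b}\|_2^2$ has the law of $R^2\chi_M^2/M$.

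Let $\mathcal I=\{s:|w_s|\ge1/(2n)\}$ and $w_{\mathcal I}=\sum_{s\in\mathcal I}|w_s|\ge1/2$. If $r_s=n$ for some $s\in\mathcal I$, then $R\ge1/2$. Otherwise $R^2\ge\sum_{s\in\mathcal I}w_s^2/\nu_s^2$. The unconditional law of this last sum is that of $w_{\mathcal I}^2/\nu^2$ for a standard normal $\nu$, because $\mathbb Ee^{-\lambda/\nu^2}=e^{-\sqrt{2\lambda}}$. With $r_0=1/(5\sqrt{\log n})<1/2$, it follows that
$$\Pr(R\le r_0)\le\Pr\big(|\nu|\ge1/(2r_0)\big)\le e^{-1/(8r_0^2)}\le n^{-3}.$$
The Chernoff bound gives $\Pr(\chi_M^2\le M/4)\le(e^{3/4}/4)^{M/2}\le n^{-3}$. There are at most $n^2$ pairs $(t,b)$. So with probability at least $1-2/n$,
$$c\|v_{t,b}\|_2>\frac{cr_0}2=\frac\sigma{20\log^{3/2}n}\ge\epsilon\qquad\text{for all these pairs.}\tag{9}$$

**The trace never moves.** Work on the event (9), and suppose that $X_0,\dots,X_t$ are traceless. Block $b$ of $\sum_sw_sG_s$ equals
$$\frac1m\Big(c\,\gamma(v_{t,b})-\epsilon\Big(\sum_sw_s\Big)I\Big).$$
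The eigenvalues of $c\,\gamma(v_{t,b})$ are $\pm c\|v_{t,b}\|_2$. By (9), the shift changes none of their signs. The polar factor of the block is therefore $\gamma(v_{t,b})/\|v_{t,b}\|_2$, which is traceless. Hence $X_{t+1}$ is traceless as well. Since $X_0=0$, induction gives $\|\nabla f(X_t)\|_{\rm nuc}=\epsilon$ for all $t$. ∎
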